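\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Strongly-Polynomial Approximation Scheme for\\ Wasserstein Barycenters of Optimal Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An exact Wasserstein barycenter of $N$ measures with $m$ support points each can have $Nm-N+1$ support points. Borgwardt gave a strongly-polynomial $2$-approximation of at most this size, and Wang and Xie lowered the ratio to $1+\varepsilon$.

In this paper, we determine how many support points an approximation needs. We prove that $O(m/\varepsilon^2)$ points always suffice for the ratio $1+\varepsilon$, regardless of the number of measures, the dimension and the masses. Here $m$ may be the weighted mean of the support sizes. For fixed $\varepsilon$, such a measure is computed deterministically in strongly-polynomial time. The main tool is a reweighting of an arbitrary measure that deletes a constant fraction of its support at a small cost. Next, we prove a matching lower bound: for large $m$, the worst-case size of a sparsest $(1+\varepsilon)$-approximation is $\Theta(m\cdot\min\{N,\varepsilon^{-2}\})$.

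Finally, we turn to mass split. For generic masses, avoiding it requires all $Nm-N+1$ points. We compute a $(1+\varepsilon)$-approximation of at most this size with a non-mass splitting optimal transport, again in strongly-polynomial time.
\end{abstract}

\section{Introduction}

Averages of probability measures are used in statistics, imaging, economics and facility location; see \cite{pc-19} for a survey. When the measures live in a geometric space, a natural average is the {\em Wasserstein barycenter} of Agueh and Carlier \cite{ac-11}.

Let $P_1,\dots,P_N$ be probability measures on $\R^d$, and let $\lambda_1,\dots,\lambda_N>0$ be weights that sum to $1$. A barycenter $\bar P$ minimizes
\begin{equation}\label{eq:phi}
\phi(P):=\sum_{i=1}^N\lambda_i W_2(P,P_i)^2
\end{equation}
among all probability measures $P$, where $W_2$ denotes the quadratic Wasserstein distance \cite{v-09}. All measures in this paper have finite support. We call $|P|=|\supp(P)|$ the {\em size} of $P$, and we write
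\[
n:=\sum_{i=1}^N|P_i|\qquad\text{and}\qquad m:=\sum_{i=1}^N\lambda_i|P_i|
\]
for the total and the mean size of the input. A measure $P$ with $\phi(P)\le\alpha\cdot\phi(\bar P)$ is an {\em $\alpha$-approximation}.

\subsection{Exact, approximate and sparse barycenters}

Anderes, Borgwardt and Miller \cite{abm-16} showed that some barycenter has size at most $n-N+1$. Finding a barycenter is possible in polynomial time in fixed dimension \cite{ab-21} and is NP-hard in general \cite{ab-22}.

Our starting point is the theorem of Borgwardt \cite{b-22}: in any dimension, a $2$-approximation of size at most $n-N+1$ can be found in strongly-polynomial time, by a linear program over the union of the input supports. The same paper gives an iterative algorithm whose output also has a non-mass splitting optimal transport, and leaves its running time open. The ratio $2$ is also attained by the best of the input measures; see von Lindheim \cite{l-23}. Wang and Xie \cite{wx-25} reached the ratio $1+\varepsilon$ by solving the linear program over all averages of $\lceil1/\varepsilon\rceil$ input points. A vertex solution of their program again has size at most $n-N+1$. This bound grows linearly with $N$, so the average may be nearly as large as all of the data.

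A second line of work prescribes a size $k$ and compares the output with the best measure of that size. This problem is NP-hard even for three measures in the plane \cite{bp-21}. Cheng, Mo, Song and Ding \cite{cmsd-26} approximate it within $3+\varepsilon$ in fixed dimension. These results do not say which $k$ is needed to come close to $\phi(\bar P)$.

The closest earlier work on that question concerns coresets for capacitated clustering \cite{bcj-22,pssw-26}. Such a coreset reweights a measure so that its distance to {\em every} measure of size $k$ is nearly preserved. Recent randomized constructions have a size that is nearly linear in $k$ and polynomial in $1/\varepsilon$ \cite{pssw-26}. One can apply them to an approximate barycenter with $k=\max_i|P_i|$ to remove the dependence on $N$. This route has a barrier: for large $k$, even coresets for ordinary $k$-means need $k/\varepsilon^4$ points, up to logarithmic factors \cite{hlw-24}.

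\subsection{Contributions}

Section \ref{sec:prelim} collects the facts on linear programs that we need. Our results are in Section \ref{sec:results}.

First, we show that {\em any} measure can be reweighted to one of size $O(m/\varepsilon^2)$ while $\phi$ grows by a factor of at most $1+\varepsilon$ (Algorithm \ref{algo:reduce}, Theorem \ref{thm:reduce}). The bound has no logarithmic factors and depends only on the mean size of the input. Together with the linear program of Wang and Xie, this gives our main result: a $(1+\varepsilon)$-approximation of size
\[
\min\{\,O(m/\varepsilon^2),\ n-N+1\,\}
\]
can be computed deterministically in strongly-polynomial time for each fixed $\varepsilon$ (Algorithm \ref{algo:main}, Theorem \ref{thm:main}). The ratio is that of \cite{wx-25}; the improvement lies in the size.

Next, we prove that this size is best possible up to an absolute constant, regardless of running time (Theorem \ref{thm:lower}, Corollary \ref{cor:tight}, proof in Appendix \ref{app:lower}).

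Finally, we study mass split (Theorem \ref{thm:split}, proof in Appendix \ref{app:split}). With $O(m/\varepsilon^2)$ points, it can be confined to an $\varepsilon^2$-fraction of the mass. With $n-N+1$ points, it can be avoided altogether in an optimal transport. So the two properties for which \cite{b-22} uses an iteration of unknown length are available in strongly-polynomial time, and with ratio $1+\varepsilon$ in place of $2$. Section \ref{sec:scaling} discusses the scaling and the limits of these results.

\section{Preliminaries}\label{sec:prelim}

The support points of $P_i$ are denoted by $x_{ik}$, $k\le|P_i|$, and their masses by $d_{ik}$. We set $S_{\mathrm{org}}=\bigcup_i\supp(P_i)$. Rational input is given by numerators and denominators. An algorithm is {\em strongly-polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and all intermediate numbers have polynomial bit size.

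\subsection{Linear programs over a given support}

For a finite set $S_0=\{s_1,s_2,\dots\}\subset\R^d$, the minimum of $\phi$ over the measures supported in $S_0$ is the value of
\begin{equation}\label{LP}
\begin{aligned}
\min_{z,y\ge0}\quad&\sum_{i,j,k}\lambda_i\|s_j-x_{ik}\|^2y_{ijk}\\
\text{s.t.}\quad&\sum_k y_{ijk}=z_j\quad\forall i,j,\qquad\sum_j y_{ijk}=d_{ik}\quad\forall i,k.
\end{aligned}
\end{equation}
Here $z$ is the measure and $y$ is its transport to the $P_i$. The constraint matrix has entries in $\{-1,0,1\}$. By a theorem of Tardos \cite{t-86}, an optimal vertex of such a program can be found in strongly-polynomial time. This was used in \cite{b-22}, and it also covers the optimal transport between two given measures.

Let $S_t$ be the set of all averages of $t$ points of $S_{\mathrm{org}}$, with repetitions allowed. Then $|S_t|\le n^t$. The following is \cite[Theorem 3]{wx-25}; the case $t=1$ is due to \cite{b-22}.

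\begin{proposition}\label{prop:wx}
For $S_0=S_t$, the value of LP (\ref{LP}) is at most $(1+\frac1t)\cdot\phi(\bar P)$.
\end{proposition}

\subsection{Vertices and mass split}

A support point {\em splits mass} towards $P_i$ if it sends mass to more than one point of $P_i$. A transport is {\em non-mass splitting} if this never happens. We use the vertex count of \cite{abm-16} in the following form.

\begin{proposition}\label{prop:vertex}
Let $(z,y)$ be a vertex of LP (\ref{LP}), let $J=\{j:z_j>0\}$, and let $n_{ij}=|\{k:y_{ijk}>0\}|$. Then
\[
|J|\le\sum_{j\in J}\Big(\sum_{i=1}^N n_{ij}-N+1\Big)\le n-N+1.
\]
\end{proposition}

\begin{proof}
The first inequality holds because $n_{ij}\ge1$ for $j\in J$. The columns of the $|J|+\sum_{i,j}n_{ij}$ positive variables are linearly independent. Their nonzero entries lie in the $N|J|$ rows $(i,j)$ with $j\in J$ and in the $n$ rows $(i,k)$. For each $i$, the sum of the rows $(i,k)$ minus the sum of the rows $(i,j)$ is the same linear form $\sum_jz_j$. This gives $N-1$ independent relations among the rows. Hence $|J|+\sum_{i,j}n_{ij}\le N|J|+n-N+1$.\hfill$\square$
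\end{proof}

\begin{example}\label{ex:line}
Let $d=1$ and $\lambda_i=\frac1N$. Let $P_i$ have mass $\frac{i}{N+1}$ at $0$ and its remaining mass at $1$. Averaging the quantile functions shows that $\bar P$ is uniform on $\{0,\frac1N,\dots,1\}$. So $|\bar P|=N+1=n-N+1$, although $m=2$.\hfill$\square$
\end{example}

\section{Main Results}\label{sec:results}

Example \ref{ex:line} shows that the size of an exact barycenter cannot be bounded in terms of $m$. An arbitrarily small relative error changes this.

\subsection{A strongly-polynomial approximation of size $O(m/\varepsilon^2)$}

\begin{theorem}\label{thm:reduce}
Let $P$ be any measure and let $K\ge80m$. Algorithm \ref{algo:reduce} returns a measure $P'$ with $\supp(P')\subseteq\supp(P)$,
\[
|P'|\le K\qquad\text{and}\qquad\phi(P')\le\exp\big(3840\sqrt{m/K}\big)\cdot\phi(P).
\]
For rational input, it runs in strongly-polynomial time.
\end{theorem}

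The algorithm works in rounds. In each round, it pairs up support points and shifts mass within the pairs so that many points become empty. The shift is described by a vector $\tau$ with entries in $\{-1,0,1\}$. It disturbs the transport to each $P_i$. However, the shifts that leave the transport to a single $P_i$ intact form a subspace of codimension at most $|P_i|$. The intersection of these $N$ subspaces may be trivial, so we look for a $\tau$ that is close to them on average.

Repeated partial coloring is a standard route to sparsification \cite{m-99,rr-20}. The least-norm update in the next proof is borrowed from the Gram--Schmidt walk \cite{bdgl-18}. Here one sign vector is followed by $N$ separate walks, each of which has to stay inside a cube.

\begin{lemma}\label{lem:signs}
Let $L_1,\dots,L_N$ be subspaces of $\R^E$ with $\sum_i\lambda_i\,\mathrm{codim}(L_i)\le m$. There are $\tau\in\{-1,0,1\}^E$ with $\lfloor|E|/4\rfloor$ nonzero entries and vectors $\xi^i\in L_i\cap[-1,1]^E$ such that
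\[
\sum_{i=1}^N\lambda_i\|\xi^i-\tau\|^2\le6m.
\]
For rational weights and subspaces given by rational equations, they can be computed in strongly-polynomial time.
\end{lemma}

\begin{proof}
We start from $\tau=\xi^1=\dots=\xi^N=0$. A step picks an index $e$ in $U=\{e:\tau_e=0\}$ and a sign $\sigma$, sets $\tau_e=\sigma$, and updates every $\xi^i$.

\smallskip\noindent{\bf The update.} Fix $i$ and write $\xi=\xi^i$ and $L=L_i$. Before the step, let $F=\{f\in U:|\xi_f|\le\frac12\}$, and view $\R^F$ as a coordinate subspace of $\R^E$. Let $H$ be the orthogonal projection of $\R^F$ onto the orthogonal complement of $L\cap\R^F$ in $\R^F$. Then $\mathrm{tr}(H)\le\mathrm{codim}(L)$.

Call $e$ {\em good} if $e\in F$ and $H_{ee}\le\frac1{10}$. If $e$ is not good, we leave $\xi$ unchanged. If $e$ is good, let $\one_e$ be its unit vector and set
\[
g=\frac{(I-H)\one_e}{1-H_{ee}}\in L\cap\R^F,\qquad h^e=g-\one_e=\frac{H_{ee}\one_e-H\one_e}{1-H_{ee}}.
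\]
Then $g_e=1$ and $\|h^e\|^2=H_{ee}/(1-H_{ee})\le\frac19$. We replace $\xi$ by $\xi+(\sigma-\xi_e)g$. The entry at $e$ becomes $\sigma$. The other entries in $F$ change by at most $\frac32\cdot\frac13=\frac12$, and the entries outside $F$ do not change. So $\xi$ stays in $L\cap[-1,1]^E$.

\smallskip\noindent{\bf The cost of a step.} Let $\Delta_e$ be the increase of $\|\xi-\tau\|^2$ when $e$ is picked, averaged over both signs. If $e$ is not good, then $\Delta_e=1$. The number of such $e\in U$ is at most
\[
4\sum_{e\in U\setminus F}\xi_e^2+10\sum_{e\in F\text{ not good}}H_{ee}.
\]
If $e$ is good, then, as $\tau$ vanishes on $F$ before the step,
\[
\Delta_e=-\xi_e^2-2\xi_e\,\xi^Th^e+(1+\xi_e^2)\|h^e\|^2\le(\xi^Th^e)^2+\tfrac{25}{18}H_{ee}.
\]
Let $\xi_F$ be the restriction of $\xi$ to $F$. The number $(1-H_{ee})\,\xi^Th^e$ is the entry at $e$ of $(\mathrm{diag}(H)-H)\xi_F$. Both $\mathrm{diag}(H)$ and $H$ are symmetric with spectrum in $[0,1]$, so their difference has norm at most $1$. Therefore $\sum_{e\text{ good}}(\xi^Th^e)^2\le\frac{100}{81}\|\xi_F\|^2$. Adding up,
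\[
\sum_{e\in U}\Delta_e\le4\sum_{e\in U}\xi_e^2+10\,\mathrm{tr}(H)\le4\|\xi-\tau\|^2+10\,\mathrm{codim}(L).
\]

\smallskip\noindent{\bf The choice of a step.} Let $\Psi=\frac52m+\sum_i\lambda_i\|\xi^i-\tau\|^2$. We try all $2|U|$ pairs $(e,\sigma)$ and take one that minimizes the new value of $\Psi$. By the last inequality, this value is at most $(1+4/|U|)\Psi$. After $\ell=\lfloor|E|/4\rfloor$ steps,
\[
\Psi\le\frac52m\prod_{u=|E|-\ell+1}^{|E|}\frac{u+4}{u}=\frac52m\prod_{j=1}^4\frac{|E|+j}{|E|-\ell+j}\le\frac52m\Big(\frac43\Big)^4<\frac52m+6m.
\]

Each $g$ is obtained by Gaussian elimination from $F$, $e$ and the equations of $L$. Its bit size is thus bounded by a polynomial that does not depend on the step. An update multiplies a common denominator of $\xi$ by one of $g$, and the entries of $\xi$ stay in $[-1,1]$. So all numbers keep a polynomial bit size.\hfill$\square$
\end{proof}

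\begin{algorithm}[H]
\vspace{0.2cm}
{\bf Input}
\begin{itemize}
\item Measures $P_1,\dots,P_N$ and weights $\lambda_1,\dots,\lambda_N$
\item A measure $P$ and a target size $K\ge80m$
\end{itemize}
{\bf Algorithm}

\noindent While $M:=|P|>K$, perform the following round. Here $w_a$ denotes the mass of $a\in\supp(P)$.
\begin{enumerate}
\item {\bf (Transports)} Compute an optimal transport from $P$ to each $P_i$. Let $\kappa_i(a)\in\R^{|P_i|}$ list the fractions of $w_a$ sent to the points $x_{ik}$, and let $\rho_i(a)=\sum_k\kappa_i(a)_k\|a-x_{ik}\|^2$.
\item {\bf (Pairs)} Pick $j$ with $|P_j|\le2m$ and $W_2(P,P_j)^2\le2\phi(P)$. Let $\nu(a)$ be a point of $\supp(P_j)$ closest to $a$. Call $a$ {\em light} if $w_a\|a-\nu(a)\|^2\le4\phi(P)/M$. Form a maximal set $E$ of disjoint pairs $e=(a_e,b_e)$ of light points with $\nu(a_e)=\nu(b_e)$. Order each pair so that $w_e:=w_{a_e}\le w_{b_e}$.
\item {\bf (Signs)} Let $L_i$ be the set of all $\xi\in\R^E$ with
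\[
\sum_e\xi_ew_e\big(\kappa_i(b_e)-\kappa_i(a_e)\big)=0,\qquad\sum_e\xi_ew_e\big(\rho_i(b_e)-\rho_i(a_e)\big)=0.
\]
Compute $\tau$ and the $\xi^i$ by Lemma \ref{lem:signs}. If $\tau$ has more entries $-1$ than $+1$, negate $\tau$ and all $\xi^i$.
\item {\bf (Shift)} For each $e\in E$, move the signed mass $\tau_ew_e$ from $a_e$ to $b_e$. Replace $P$ by the result.
\end{enumerate}
Return $P$.
\caption{Support reduction}\label{algo:reduce}
\end{algorithm}

\begin{lemma}\label{lem:round}
A round of Algorithm \ref{algo:reduce} removes at least $M/40$ support points and multiplies $\phi$ by at most $1+48\sqrt{m/M}$.
\end{lemma}

\begin{proof}
Write $\phi=\phi(P)$ and $D_i=W_2(P,P_i)$, so that $D_i^2=\sum_aw_a\rho_i(a)$. We have $\phi>0$, since otherwise $P=P_i$ for all $i$ and $M=m$. The index $j$ in Step 2 exists because $\sum_i\lambda_i(|P_i|/m+D_i^2/\phi)=2$. The entries of $\kappa_i(b_e)-\kappa_i(a_e)$ sum to zero, so $\mathrm{codim}(L_i)\le(|P_i|-1)+1$. Hence Lemma \ref{lem:signs} applies in Step 3.

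\smallskip\noindent{\bf Size.} As $\sum_aw_a\|a-\nu(a)\|^2\le D_j^2\le2\phi$, at least $M/2$ points are light. At most $|P_j|\le2m$ of them stay unpaired, so $M/4-m\le|E|\le M/2$. With $1\le m\le M/80$ we get
\[
\lfloor|E|/4\rfloor\ge\frac{|E|-3}{4}\ge\frac M{16}-m\ge\frac M{20}.
\]
Thus $\tau_e=1$ for at least $M/40$ pairs. In each of them, $a_e$ loses all its mass.

\smallskip\noindent{\bf Cost.} Let $r_e=\|a_e-b_e\|$ and $\theta=16\phi/M$. Both points of a pair are light and share their closest point, and $w_e$ is the smaller of their masses. The triangle inequality gives
\begin{equation}\label{eq:pair}
w_er_e^2\le\theta\qquad\text{for all }e\in E.
\end{equation}
For $\xi\in[-1,1]^E$, let $P[\xi]$ arise from $P$ by moving the signed mass $\xi_ew_e$ from $a_e$ to $b_e$ for all $e$. This is a probability measure, and the round returns $P[\tau]$.

Fix $i$, and let every point $a$ distribute its mass in $P[\xi^i]$ according to $\kappa_i(a)$. By the first equation of $L_i$, this is a transport from $P[\xi^i]$ to $P_i$. By the second one, its cost is $D_i^2$.

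To pass from $P[\xi^i]$ to $P[\tau]$, a mass of $|\tau_e-\xi^i_e|w_e$ is moved from one point of the pair $e$ to the other. We let this mass keep its destinations in $P_i$. Its cost per unit grows by at most $r_e^2+2r_eR_e$, where $R_e^2=\max\{\rho_i(a_e),\rho_i(b_e)\}$. The pairs are disjoint, so $\sum_ew_eR_e^2\le D_i^2$. By (\ref{eq:pair}) and the Cauchy--Schwarz inequality,
\begin{align*}
W_2(P[\tau],P_i)^2-D_i^2&\le\sum_e|\tau_e-\xi^i_e|\,\big(\theta+2\sqrt\theta\sqrt{w_e}\,R_e\big)\\
&\le\|\tau-\xi^i\|\,\big(\theta\sqrt{|E|}+2\sqrt\theta\,D_i\big).
\end{align*}
We sum with the weights $\lambda_i$ and apply the Cauchy--Schwarz inequality once more. Lemma \ref{lem:signs} yields
\[
\phi(P[\tau])-\phi\le\sqrt{6m}\,\Big(\theta\sqrt{M/2}+2\sqrt{\theta\phi}\Big)=8\sqrt6\,(1+\sqrt2)\sqrt{\frac mM}\;\phi,
\]
and $8\sqrt6\,(1+\sqrt2)<48$.\hfill$\square$
\end{proof}

\begin{proof}[of Theorem \ref{thm:reduce}]
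Let $M_1>M_2>\dots$ be the sizes at the start of the rounds. All of them exceed $K$, and $M_{l+1}\le\frac{39}{40}M_l$. Since $\sqrt{39/40}\le\frac{79}{80}$, we have $\sum_lM_l^{-1/2}\le80K^{-1/2}$. By Lemma \ref{lem:round}, $\phi$ grows by a factor of at most $\exp(48\cdot80\sqrt{m/K})$.

There are $O(\log|P|)$ rounds. Each consists of $N$ optimal transport problems, one call of Lemma \ref{lem:signs} and elementary operations. Only the masses of $P$ are passed from one round to the next. They are sums and differences of earlier masses, so their common denominator does not grow.\hfill$\square$
\end{proof}

The only geometric fact in this proof is the triangle inequality, so Theorem \ref{thm:reduce} holds in every metric space. In $\R^d$, we combine it with Proposition \ref{prop:wx}.

\begin{algorithm}[H]
\vspace{0.2cm}
{\bf Input}
\begin{itemize}
\item Measures $P_1,\dots,P_N$ on $\R^d$, weights $\lambda_1,\dots,\lambda_N$, and a rational $\varepsilon\in(0,1]$
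\end{itemize}
{\bf Algorithm}
\begin{enumerate}
\item Solve LP (\ref{LP}) for $S_0=S_t$ with $t=\lceil3/\varepsilon\rceil$ to obtain a measure $P$.
\item Run Algorithm \ref{algo:reduce} on $P$ with $K=(12000/\varepsilon)^2m$ to obtain $P'$.
\item Return the measure given by an optimal vertex of LP (\ref{LP}) for $S_0=\supp(P')$.
\end{enumerate}
\caption{Sparse $(1+\varepsilon)$-approximate barycenter}\label{algo:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that Algorithm \ref{algo:main} returns a measure $\hat P$ with
\[
\phi(\hat P)\le(1+\varepsilon)\cdot\phi(\bar P)\qquad\text{and}\qquad|\hat P|\le\min\Big\{\frac{Cm}{\varepsilon^2},\ n-N+1\Big\}.
\]
For fixed $\varepsilon$ and rational input, it runs in strongly-polynomial time.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:wx} and Theorem \ref{thm:reduce},
\[
\phi(\hat P)\le\phi(P')\le e^{\varepsilon/3}\big(1+\tfrac\varepsilon3\big)\phi(\bar P)\le e^{2\varepsilon/3}\phi(\bar P)\le(1+\varepsilon)\phi(\bar P).
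\]
Further, $|\hat P|\le|P'|\le K$, and $|\hat P|\le n-N+1$ by Proposition \ref{prop:vertex}. For fixed $\varepsilon$, both linear programs have polynomially many variables and constraints, so all three steps are strongly-polynomial.\hfill$\square$
\end{proof}

\subsection{Optimality of the size bound}

An average of $1/\varepsilon$ points approximates a centroid within $1+\varepsilon$. One might therefore hope that $O(m/\varepsilon)$ points approximate a barycenter. This is false.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and let $m$ be a multiple of $(16N)^{N-1}$. There are $N$ equally weighted measures, each of size $m$, such that every measure $P$ with $|P|\le10^{-4}Nm$ satisfies
\[
\phi(P)>\Big(1+\frac1{240\sqrt N}\Big)\cdot\phi(\bar P).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. It starts from a random distribution on words, and $P_i$ describes a word with its $i$-th letter erased. A good approximation has to reproduce the random fluctuations of these $N$ marginals, and there are too few sparse measures to do so.

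\begin{corollary}\label{cor:tight}
Let $N\ge2$ and $\varepsilon\in(0,1]$, and let $m$ be a sufficiently large integer in terms of $\varepsilon$. Among all inputs with $N$ measures of size at most $m$, the worst-case size of a sparsest $(1+\varepsilon)$-approximation is
\[
\Theta\big(m\cdot\min\{N,\varepsilon^{-2}\}\big),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. Let $N'=\min\{N,\lfloor(240\varepsilon)^{-2}\rfloor\}$. If $N'\ge2$, apply Theorem \ref{thm:lower} with $N'$ measures and an admissible size between $m/2$ and $m$. To reach $N$ measures, repeat one of them and divide its weight among the copies. If $N'<2$, then $\varepsilon^{-2}=O(1)$, and we take $N$ copies of one measure of size $m$. Then $\phi(\bar P)=0$, and this measure is the only approximation.\hfill$\square$
\end{proof}

\subsection{Non-mass split}

The measures of Theorem \ref{thm:main} may split mass. Below the size $n-N+1$, this is unavoidable in general.

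\begin{proposition}\label{prop:generic}
Fix the supports of $P_1,\dots,P_N$. For almost all masses $(d_{ik})$, every measure with a non-mass splitting transport to $P_1,\dots,P_N$ has size at least $n-N+1$.
\end{proposition}

\begin{proof}
The vectors $(d_{ik})$ whose $N$ sums $\sum_kd_{ik}$ agree form a linear space $V$ of dimension $n-N+1$. The admissible masses form an open subset of an affine hyperplane of $V$ that avoids the origin. A non-mass splitting transport from $P$ writes $(d_{ik})$ as a linear combination of $|P|$ vectors of $V$ with entries in $\{0,1\}$. If $|P|\le n-N$, then $(d_{ik})$ lies in one of finitely many proper subspaces of $V$. Each of them meets the hyperplane in a null set.\hfill$\square$
\end{proof}

So one has to accept either a little mass split or the larger size. Both options can be realized efficiently.

\begin{theorem}\label{thm:split}
For fixed rational $\varepsilon\in(0,1]$ and rational input, each of the following can be computed in strongly-polynomial time:
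\begin{enumerate}
\item[(a)] a $(1+\varepsilon)$-approximation of size $O(m/\varepsilon^2)$ and an optimal transport with $\sum_i\lambda_i\mu_i\le\varepsilon^2$, where $\mu_i$ is the total mass of the points that split mass towards $P_i$;
\item[(b)] a $(1+\varepsilon)$-approximation of size at most $n-N+1$ and a non-mass splitting optimal transport.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:split} in Appendix \ref{app:split}. In \cite{b-22}, the pieces of a support point that splits mass are moved to their centroids. This lowers the cost, but the transport may lose its optimality, which is the reason for the iteration there. We instead separate the pieces by tiny steps along one direction, in an order that keeps the transport optimal.

\section{Scaling and Limitations}\label{sec:scaling}

The running time of Algorithm \ref{algo:reduce} is bounded by a polynomial whose degree does not depend on $K$. It can therefore follow any method that returns a finitely supported measure, such as the exact algorithm of \cite{ab-21} or a regularized method with dense output. The running time of Algorithm \ref{algo:main} is dominated by Step 1, which takes $n^{O(1/\varepsilon)}\cdot\mathrm{poly}(d)$ operations. We do not improve on \cite{wx-25} in this respect.

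Our constants are large and have not been optimized, and we report no computations. The lower bound uses a growing dimension and measures of size exponential in $N$, so better bounds remain possible for small $d$ or $m$. The support points in Theorem \ref{thm:split}(b) need not be centroids of input points. In particular, that theorem does not bound the number of iterations of the algorithm in \cite{b-22}.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first show that a sparse approximation yields a sparse integer vector with nearly prescribed line sums. A counting argument, in the spirit of the lower bounds for cut sparsifiers in \cite{ack-16}, then rules out such a vector.

\smallskip\noindent{\bf The instance.} Let $q=16N$ and $m=Lq^{N-1}$. Consider the set of words
\[
\Omega=\{1,\dots,L\}\times\{1,\dots,q\}^N,
\]
with positions $0,1,\dots,N$. For $1\le i\le N$, an {\em $i$-line} is a set of $q$ words that agree outside position $i$. There are $m$ lines for each $i$, so their total number is $\Lambda=Nm=|\Omega|/16$. Let $B\in\{0,1\}^{\Lambda\times\Omega}$ be the incidence matrix of lines and words.

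Take orthonormal vectors $e_{j,v}$, one for each position $j$ and letter $v$. An $i$-line $\ell$ with common letters $(v_j)_{j\ne i}$ is represented by the point $x_\ell=\sum_{j\ne i}e_{j,v_j}$, so $\|x_\ell\|^2=N$.

For $s\in\{-1,1\}^\Omega$, to be chosen later, set $p=2\cdot\one+s$ and $Z=\sum_\omega p_\omega\le3|\Omega|$. The measure $P_i$ has mass $(Bp)_\ell/Z$ at $x_\ell$ for each $i$-line $\ell$. It has size $m$.

For each word $\omega$, place mass $p_\omega/Z$ at the centroid of the $N$ points $x_\ell$ with $\omega\in\ell$, and transport it to these points. Position $0$ contributes no cost, and each other position contributes $(N-1)/N^2$. Hence
\begin{equation}\label{eq:opt}
\phi(\bar P)\le\frac{N-1}N.
\end{equation}

\smallskip\noindent{\bf From measures to words.} Let $\eta=10^{-5}$. Suppose that $\phi(P)\le(1+\varepsilon)\phi(\bar P)$ and $|P|\le10^{-4}Nm\le\eta|\Omega|$. Fix optimal transports from $P$ to the $P_i$, and consider $a\in\supp(P)$. Let $\ell_i$ be a random $i$-line, distributed as the mass sent from $a$ to $P_i$. Set
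\[
c_{jv}=\sum_{i\ne j}\Pr[\ell_i\text{ has letter }v\text{ at position }j].
\]
Then $\sum_vc_{0v}=N$, and $\sum_vc_{jv}=N-1$ for $j\ge1$. Let $\omega(a)$ be a word whose letter at each position $j$ maximizes $c_{jv}$. Let $\delta_j$ be the sum of $c_{jv}$ over the other letters. Then
\[
\sum_vc_{0v}^2\le N(N-\delta_0),\qquad\sum_vc_{jv}^2\le(N-1)(N-1-\delta_j)\quad(j\ge1).
\]
The mean squared distance to $a$ is at least the mean squared distance to the centroid. Therefore
\[
\frac1N\sum_{i=1}^N\Ex\|a-x_{\ell_i}\|^2\ge N-\frac1{N^2}\sum_{j,v}c_{jv}^2\ge\frac{N-1}N\Big(1+\frac1N\sum_{j=0}^N\delta_j\Big).
\]
By the union bound, $\sum_j\delta_j\ge\sum_i\Pr[\omega(a)\notin\ell_i]$. We average over $a$ and use (\ref{eq:opt}). It follows that the mass sent from points $a$ to lines that miss $\omega(a)$, summed over all $N$ transports, is at most $\varepsilon N$.

Let $p'\in\R^\Omega$ be $Z$ times the image of $P$ under $a\mapsto\omega(a)$. It has at most $\eta|\Omega|$ nonzero entries, and
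\[
\|B(p'-p)\|_1\le2Z\varepsilon N\le6\varepsilon q\Lambda.
\]
Round the entries of $p'$ to neighboring integers, independently and without bias, to obtain $p''$. Each word lies on $N$ lines, so $\Ex\|B(p''-p')\|^2\le N\eta|\Omega|/4=\eta q\Lambda/4$. Some outcome thus has $\|B(p''-p')\|_1\le\frac12\sqrt{\eta q}\,\Lambda$, and so
\begin{equation}\label{eq:close}
\|B(p''-p)\|_1\le\big(6\varepsilon\sqrt q+0.002\big)\sqrt q\,\Lambda.
\end{equation}
This $p''$ lies in the set $\mathcal A$ of nonnegative integer vectors with at most $\eta|\Omega|$ nonzero entries and sum at most $4|\Omega|$.

\smallskip\noindent{\bf Counting.} The set $\mathcal A$ does not depend on $s$. A vector in $\mathcal A$ is determined by its support and the set of its nonzero partial sums. Hence
\[
|\mathcal A|\le(e/\eta)^{\eta|\Omega|}(4e/\eta)^{\eta|\Omega|},\qquad\ln|\mathcal A|\le32\eta\ln(2e/\eta)\,\Lambda\le0.005\,\Lambda.
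\]
Let $\mathrm{err}(s)=\min_{f\in\mathcal A}\|B(f-2\cdot\one)-Bs\|_1$. For $f\in\mathcal A$, let $\sigma_f\in\{-1,1\}^\Lambda$ be the vector of signs of $B(f-2\cdot\one)$, with ties broken in a fixed way. For the minimizing $f$, the triangle inequality gives $\sigma_f^TBs\ge\|Bs\|_1-2\,\mathrm{err}(s)$. So
\begin{equation}\label{eq:err}
2\,\mathrm{err}(s)\ge\|Bs\|_1-\max_{f\in\mathcal A}\sigma_f^TBs.
\end{equation}

Now let $s$ be uniformly random. An entry of $Bs$ has second moment $q$ and fourth moment at most $3q^2$. H\"older's inequality yields
\[
\Ex\|Bs\|_1\ge\sqrt{q/3}\,\Lambda\ge0.57\sqrt q\,\Lambda.
\]

For the maximum in (\ref{eq:err}), note that $B^TB=q\sum_{i=1}^NA_i$, where $A_i$ averages over position $i$. The $A_i$ are orthogonal projections that act on different tensor factors. So $B^TB$ has the eigenvalue $qj$ with multiplicity $|\Omega|\cdot\Pr[Y=j]$, where $Y$ is binomial with parameters $N$ and $1/q$. Let $\Pi$ be the projection onto the eigenspaces with $j\le1$.

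We have $\|\Pi B^T\sigma_f\|^2\le q\Lambda$ for all $f$. The standard bound for a maximum of sums of random signs gives
\[
\Ex\max_{f\in\mathcal A}\sigma_f^TB\Pi s\le\sqrt{2q\Lambda\ln|\mathcal A|}\le0.1\sqrt q\,\Lambda.
\]
The other eigenspaces satisfy
\[
\Ex\|B(I-\Pi)s\|^2=q|\Omega|\sum_{j\ge2}j\Pr[Y=j]\le q|\Omega|\,\Ex[Y(Y-1)]\le q|\Omega|\frac{N^2}{q^2}=\frac{q\Lambda}{16}.
\]
So they contribute at most $\Ex\|B(I-\Pi)s\|_1\le0.25\sqrt q\,\Lambda$ to the expected maximum.

By (\ref{eq:err}), $2\,\Ex\,\mathrm{err}(s)\ge(0.57-0.1-0.25)\sqrt q\,\Lambda$. We fix an $s$ with $\mathrm{err}(s)\ge0.11\sqrt q\,\Lambda$. For this instance, (\ref{eq:close}) forces $6\varepsilon\sqrt q>0.1$. As $\sqrt q=4\sqrt N$, this means $\varepsilon>1/(240\sqrt N)$.\hfill$\square$

\section{Proof of Theorem \ref{thm:split}}\label{app:split}

If all $P_i$ coincide, we return $P_1$. Otherwise, let $\gamma=\varepsilon/5$ and let $\hat P$ be the $(1+\gamma)$-approximation of Theorem \ref{thm:main}. Its support points $s_1,\dots,s_r$ lie in $S_t$, and $r\le n$. We multiply all coordinates by $t$ and by the denominators of all input coordinates. So we may assume that the $s_j$ and $x_{ik}$ are integral.

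Let $Q$ be the product of the denominators of all weights and masses. Choose $i,i'$ with $P_i\ne P_{i'}$. Distinct integral points have distance at least $1$, so
\[
\phi(\hat P)\ge\lambda_i\lambda_{i'}W_2(P_i,P_{i'})^2\ge1/Q.
\]
Set $\delta=\gamma/Q$. Then $\delta\le\gamma\,\phi(\hat P)^{1/2}$ and $\delta\le\frac15$. By the triangle inequality, moving all mass of a measure by at most $\delta'$ increases $\sqrt\phi$ by at most $\delta'$. Hence we can afford moves of total length $\delta$, because $(1+\gamma)^3\le1+\varepsilon$. Such moves never make points coincide that stem from different $s_j$.

\smallskip\noindent{\bf Part (a).} Divide each $s_j$, of mass $w_j$, into $\lceil w_jm/\varepsilon^2\rceil$ pieces of equal mass. Put them at distinct rational points within distance $\delta$ of $s_j$. The new measure $P$ has size at most $r+m/\varepsilon^2$, and its masses are at most $\varepsilon^2/m$.

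An optimal vertex of the transportation polytope of $P$ and $P_i$ has at most $|P|+|P_i|-1$ positive entries. So at most $|P_i|-1$ points split mass towards $P_i$. This gives $\mu_i\le|P_i|\varepsilon^2/m$, and the claim follows.

\smallskip\noindent{\bf Part (b), Step 1: unique transports.} Let $\beta$ be an integer larger than twice the largest absolute coordinate in $S_{\mathrm{org}}$, and let $u=(1,\beta,\dots,\beta^{d-1})^T$. The integers $u^Tx$, $x\in S_{\mathrm{org}}$, are distinct. Choose an integer $G\ge2\|u\|_1/\delta$ that exceeds all their differences, and set
\[
s_j'=s_j+G^{-j}u.
\]
We claim that a measure supported on the $s_j'$ has a unique optimal transport to each $P_i$. Otherwise, the average of two optimal transports would contain a simple cycle in its support. Mass can be shifted along this cycle in both directions, so
\[
\sum_h(s'_{j_h})^T(x_h-x_{h+1})=0
\]
for distinct indices $j_h$ and at least two distinct points $x_h\in\supp(P_i)$, with $h$ taken cyclically. Let $j_{h^*}$ be the largest index, and multiply the sum by $G^{j_{h^*}}$. The result is an integer congruent to $u^T(x_{h^*}-x_{h^*+1})$ modulo $G$. It is therefore nonzero, a contradiction.

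We compute an optimal vertex $(z,y)$ of LP (\ref{LP}) for $S_0=\{s_1',\dots,s_r'\}$. Its value is at most that of $\hat P$ with each $s_j$ moved to $s_j'$. These moves have length at most $\delta/2$.

\smallskip\noindent{\bf Step 2: splitting.} Fix $j$ with $z_j>0$. For each $i$, divide the interval $[0,z_j]$ into consecutive parts whose lengths are the positive $y_{ijk}$, in increasing order of $u^Tx_{ik}$. The common refinement of these $N$ divisions has at most $\sum_in_{ij}-N+1$ parts. Its $l$-th part becomes a support point at
\[
s_j'+l\zeta u,\qquad\text{where }\zeta=G^{-r-1}/n^2,
\]
with the length of the part as its mass. For each $i$, it sends all of this mass to the point $x_{ik}$ whose interval contains the part.

This defines a measure $P$ with a non-mass splitting transport. By Proposition \ref{prop:vertex}, $|P|\le n-N+1$. In particular $l\le n$, so the new moves have length at most $\delta/2$, and $P$ is a $(1+\varepsilon)$-approximation.

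\smallskip\noindent{\bf Step 3: optimality.} Fix $i$. A transport is optimal if its support is cyclically monotone \cite{v-09}. So consider distinct support points $s'_{j_h}+l_h\zeta u$ of $P$ with destinations $x_h\in\supp(P_i)$, again with $h$ taken cyclically. We have to show $T_1+\zeta T_2\ge0$, where
\[
T_1=\sum_h(s'_{j_h})^T(x_h-x_{h+1}),\qquad T_2=\sum_hl_h\,u^T(x_h-x_{h+1}).
\]
In the transport $y$, redirect a small mass $\alpha$ from each pair $(s'_{j_h},x_h)$ to the pair $(s'_{j_h},x_{h+1})$. This keeps the marginals and changes the cost of the transport to $P_i$ by $2\alpha T_1$. Since $y$ is optimal, $T_1\ge0$.

If $T_1>0$, then $T_1\ge G^{-r}$, as $T_1$ is an integer multiple of $G^{-r}$. The claim follows from $\zeta|T_2|\le\zeta n^2G=G^{-r}$.

If $T_1=0$, the redirected transport is optimal, too. By Step 1, it equals the original one. So for each $j$, the points $x_{h+1}$ with $j_h=j$ are a permutation of the points $x_h$ with $j_h=j$. Among these $h$, the value $u^Tx_h$ is nondecreasing in $l_h$ by construction. The rearrangement inequality gives $T_2\ge0$.

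Finally, $Q$, $u$, $G$ and $\zeta$ can be taken of polynomial bit size and are obtained by polynomially many arithmetic operations. The linear program in Step 1 has $r\le n$ possible support points. So the whole construction is strongly-polynomial.\hfill$\square$

\end{document}
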